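# Cutoff for the Diaconis-Holmes-Neal Shuffle at Every Flip Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diaconis-Holmes-Neal sampler moves one particle along a path of $n$ states and reverses its direction at random with probability $\theta$. For the uniform distribution, taking $\theta$ of order $1/n$ cuts the convergence time from order $n^2$ to order $n$. We ask whether this gain survives for $n$ interacting particles, with $n!$ states.

A sweep through a deck of $n$ cards visits the adjacent pairs in a fixed order and swaps each with probability $1-\theta$. In the odd-even order, every card performs a Diaconis-Holmes-Neal walk. For every order and every sequence $\theta=\theta_n\in(0,1)$, we prove that the deck converges to the uniform distribution with cutoff, in both variation and $\chi^2$ distance, and we locate the cutoff. Asymptotically, the best choice is $\theta=2\pi/(\sqrt3\,n)$. It takes $\frac{\sqrt3}{4\pi}n\log n$ sweeps, against $\frac1{2\pi^2}n^2\log n$ for $\theta=1/2$.

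We also run the odd-even sweep on the linear extensions of an arbitrary partial order. With $\theta$ tuned to the partial order, its relaxation time in sweeps is, up to absolute constants, the square root of that of the reversible chain.

## 1 Introduction

The Metropolis algorithm for the uniform distribution on $\{1,\dots,n\}$ is a simple random walk, and it needs order $n^2$ steps. Diaconis, Holmes, and Neal [7] avoided this diffusive behavior by giving the walk a direction $v=\pm1$. For positive weights $w(1),\dots,w(n)$, with $w(0)=w(n+1)=0$, a step from position $j$ has two parts.

1. With probability $\min\{1,w(j+v)/w(j)\}$, move to $j+v$. Otherwise reverse $v$.
2. With probability $\theta$, reverse $v$.

We call $\theta$ the flip probability. Convergence will be measured as follows.

**Definition 1.** Let $\mu$ be a probability on a finite set $\Omega$, and let $U$ be uniform. Put
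$$\|\mu-U\|_{TV}=\frac12\sum_{x}|\mu(x)-U(x)|,\qquad \chi^2(\mu)=|\Omega|\sum_x(\mu(x)-U(x))^2 .$$

By Cauchy-Schwarz, $4\|\mu-U\|_{TV}^2\le\chi^2(\mu)$.

For $\theta=1/n$, convergence in order $n$ steps was proved in [7] for constant weights, and by Hildebrand for log-concave weights (see [14, Theorem 2]). Hildebrand and Lange [14] treat unimodal weights. Chen, Lovász, and Pak [4] showed that lifting a chain in this way can gain essentially no more than a square root. Eberle and Lörler [11] obtained such a gain in relaxation time for walks on abelian groups.

The reason for studying the path is the hope that the same device works on large combinatorial spaces, where the coordinates interact. The basic example is shuffling by adjacent transpositions. Wilson [23] bounded its mixing time within a factor of two, and Lacoin [17] proved the following.

**Theorem 1 (Lacoin).** *Swap each adjacent pair of $n$ cards at rate $1$, and fix $\varepsilon\in(0,1)$. The variation distance to uniform tends to $1$ at time $(1-\varepsilon)\frac{n^2\log n}{2\pi^2}$, and to $0$ at time $(1+\varepsilon)\frac{n^2\log n}{2\pi^2}$.*

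An abrupt transition of this kind is called *cutoff*. Nam and Nestoridi [19] proved cutoff for a systematic scan with swap probability $1/2$, which is faster than the random scan by a factor of two. Diaconis and Ram [8] analyzed systematic scans for Mallows distributions. Angel and Holroyd [1] showed that $\binom n2$ adjacent swaps, each with its own prescribed probability, can shuffle exactly. Our chain uses one probability for all swaps.

The upper bounds in [17, 19] rest on monotonicity. This fails once the swap probability exceeds $1/2$, which is exactly the range in which the cards have momentum. We give an argument that does not use monotonicity and covers all swap probabilities. It has five steps.

1. Compare the different scan orders, and analyze one card.
2. Prove the lower bound.
3. Express the norm lost in one sweep through Jucys-Murphy elements.
4. Prove the upper bound when $n\theta\to\infty$.
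5. Prove the upper bound when $n\theta$ stays bounded.

**Note.** The Fourier framework is due to Diaconis and Shahshahani [9]. Saloff-Coste and Zúñiga [21] applied singular values to non-reversible transposition shuffles. Treating a few marked cards as almost independent is the idea of spin-wave theory [5], and the centered moments in Lemma 5 are relatives of the $v$-functions of [12]. The main new estimates are Lemmas 4 and 5, which hold uniformly for up to a small constant fraction of the cards.

The cutoff theorem is in Section 2. Section 3 treats decks constrained by a partial order, and Section 4 lists open questions.

## 2 The Diaconis-Holmes-Neal Shuffle

### 2.1 Introducing the Shuffle

We view a probability on $\mathfrak S_n$ as an element of the group algebra. Permutations send old positions to new ones, so later moves multiply on the left. With $s_i=(i\ \ i+1)$, the $i$th *gate* is
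$$G_i=\theta+(1-\theta)s_i,\qquad 1\le i\le n-1 .$$
A gate is *skipped* if it does not swap. A *sweep* $S$ is the product of the $n-1$ gates in a fixed order. The law of the deck after $t$ sweeps is $S^t$.

In the *odd-even* order, all odd gates come first and all even gates second. A card then keeps its direction until it meets a skipped gate or an end of the deck. So each card runs the sampler of Section 1 with constant weights, except that a flip turns it around in place instead of after a move.

For $1\le j<n/2$, let $\rho_j$ be the largest modulus of a root of
$$z^2-2(1-\theta)\cos(\pi j/n)\,z+(1-2\theta)=0. \tag{1}$$
Define
$$g=-2\log\rho_1,\qquad \kappa=\min\{\theta,g\},\qquad t_*=\frac{\log n}{2\kappa}.$$
The roots for $j=1$ are $z_\pm=(1-\theta)\cos\frac\pi n\pm\big(\theta^2-(1-\theta)^2\sin^2\frac\pi n\big)^{1/2}$. They satisfy $(1-z_+)(1-z_-)=2(1-\theta)(1-\cos\frac\pi n)$. Hence
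$$g\sim\begin{cases}2\theta & \text{if } n\theta\to c\le\pi,\\[2pt] \frac2n\big(c-\sqrt{c^2-\pi^2}\big)&\text{if } n\theta\to c\in(\pi,\infty),\\[2pt] \pi^2(1-\theta)/(\theta n^2)&\text{if } n\theta\to\infty.\end{cases} \tag{2}$$

### 2.2 Proving the Main Result

**Theorem 2.** *For each $n$, choose any $\theta=\theta_n\in(0,1)$ and any order of the gates. Fix $\varepsilon\in(0,1)$. Then, as $n\to\infty$,*

1. *$\|S^t-U\|_{TV}\to1$ for $t\le(1-\varepsilon)t_*$, and*
2. *$\chi^2(S^t)\to0$ for $t\ge(1+\varepsilon)t_*$.*

**Corollary 1.** *Every sequence $\theta_n$ has $t_*\ge\big(\frac{\sqrt3}{4\pi}-o(1)\big)n\log n$. Asymptotic equality holds exactly when $n\theta_n\to2\pi/\sqrt3$.*

*Proof.* Pass to a subsequence with $n\theta\to c\in[0,\infty]$. By (2), $n\kappa\to c$ if $c\le2\pi/\sqrt3$. For larger $c$ the limit is $2(c-\sqrt{c^2-\pi^2})$, which decreases strictly to $0$. ∎

**Note.**

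1. The usual choice $\theta=1/n$ has cutoff at $\frac12n\log n$ sweeps.
2. The spectral gap of one card is largest at $\theta\sim\pi/n$, as in [13]. This choice needs $\frac1{2\pi}n\log n$ sweeps, so it is not optimal for the deck.
3. For fixed $n$, $S^{\lfloor \tau/(1-\theta)\rfloor}\to\exp(-\tau\sum_i(1-s_i))$ as $\theta\to1$. So Theorem 2 contains Theorem 1, and it gives the same cutoff in $\chi^2$ distance.

It suffices to prove Theorem 2 along subsequences with $n\theta\to c\in[0,\infty]$, and we assume this from now on. By Corollary 1, $n=o(t_*)$.

#### 2.2.1 Step 1

**Lemma 1.** *Let $S$ and $S'$ be sweeps in two orders. Then $S^{t+2n}=A\,(S')^t A'$, where $A$ and $A'$ are products of gates. Also, $S^t$ is a product of at most $2t+n$ layers, each made of disjoint gates.*

*Proof.* Put $h(1)=1$. Put $h(i+1)=h(i)+1$ if gate $i+1$ follows gate $i$ in $S$, and $h(i+1)=h(i)-1$ otherwise. Place gate $i$ of sweep $u$ in layer $2u+h(i)$. Since $h(i)\equiv i \pmod 2$, the gates of a layer are disjoint. Overlapping gates keep their order, so the product is unchanged. This proves the second claim.

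Define $h'$ from $S'$ in the same way. Give the copy of gate $i$ in layer $2u+h(i)$ the new index $u'=u+(h(i)-h'(i))/2$, so that $|u'-u|<n$. Sort the gates of $S^{t+2n}$ by $u'$, breaking ties by the order of $S'$. Overlapping gates again keep their order. For each $u'$ with $n<u'\le n+t$, all $n-1$ gates are present, and these form $(S')^t$. ∎

Multiplying by a probability on either side increases neither distance. Since $n=o(t_*)$, each half of Theorem 2 may be proved in whichever order is convenient.

Call *wire $x$* the route that the card starting at $x$ would take if no gate were skipped. Write $G_i=s_i(1-\theta+\theta s_i)$, and move all the leading factors $s_i$ to the left. This turns $S^t$ into a fixed permutation times a product of factors
$$1-\theta+\theta\,(x\ y), \tag{3}$$
one for each gate, where $x$ and $y$ are the wires that meet there.

In the *left-to-right* order $S=G_{n-1}\cdots G_1$, sweep $u$ consists of wire $u \bmod n$ meeting each other wire once. So in $t$ sweeps a wire meets at most $2t+n$ gates, and two wires meet at most $2\lceil t/n\rceil$ times. For a single sweep,
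$$S=\zeta\,R_n\cdots R_2,\qquad R_l=1-2\theta p_l,\qquad p_l=\tfrac12\big(1-(1\ l)\big), \tag{4}$$
where $\zeta=s_{n-1}\cdots s_1$.

The next computation is essentially the diagonalization in [7]. Let $\phi_j(x)=\cos\big(\pi j(x-\frac12)/n\big)$. The vectors $\phi_1,\dots,\phi_{n-1}$ form an orthogonal basis of the zero-sum vectors in $\mathbb R^n$, and $\|\phi_j\|^2=n/2$.

**Lemma 2.** *Let $P$ be the matrix by which an odd-even sweep acts on $\mathbb R^n$.*

*(a) For $1\le j<n/2$, $P$ preserves the span of $\phi_j$ and $\phi_{n-j}$, and its spectral radius there is $\rho_j^2$.*

*(b) Suppose $\theta\le1/4$. On zero-sum vectors, all singular values of $P^t$ are at most $(1+6\theta t)e^{-gt}$. All but at most $2n\theta$ of them are at most $(1+6\theta t)e^{-2\theta t}$.*

*Proof.* Put $\alpha=\pi j/n$. Performing all odd swaps sends $\phi_j$ to $\cos\alpha\,\phi_j-\sin\alpha\,\phi_{n-j}$. Performing all even swaps sends it to $\cos\alpha\,\phi_j+\sin\alpha\,\phi_{n-j}$. In particular, $P\phi_{n/2}=(2\theta-1)\phi_{n/2}$ when $n$ is even.

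For $j<n/2$, let $F$ be the $2\times2$ matrix of the odd gates, and let $J=\operatorname{diag}(1,-1)$. The even gates have matrix $JFJ$. So $P$ acts as $M^2$, where $M=JF$. The matrix $M$ has trace $2(1-\theta)\cos\alpha$ and determinant $1-2\theta$. Its eigenvalues $z_1,z_2$ therefore solve (1), which proves (a).

Now let $\theta\le1/4$. The singular values of $M$ are $1$ and $1-2\theta$. So the off-diagonal entry $b$ of its Schur form satisfies
$$|b|^2=1+(1-2\theta)^2-|z_1|^2-|z_2|^2\le4\theta^2 .$$
As $\rho_j\ge\sqrt{1-2\theta}\ge2/3$, we get $\|M^{2t}\|\le(1+6\theta t)\rho_j^{2t}$. We have $\rho_j\le\rho_1$. If $j\ge n\theta$, then $(1-\theta)\sin\alpha\ge\theta$, so $\rho_j^2=1-2\theta\le e^{-2\theta}$. ∎

#### 2.2.2 Step 2

The two terms in $\kappa$ come from two different obstructions. Together, the next two propositions give part 1 of Theorem 2.

**Proposition 1.** *For the odd-even order and $t\le(1-\varepsilon)\frac{\log n}{2g}$, the variation distance tends to $1$.*

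*Proof.* By Lemma 2(a), there are $u,v\in\{\phi_1,\phi_{n-1}\}$ with $|\langle u,P^tv\rangle|\ge ne^{-gt}/4$. Write $u=-1+\int_{-1}^1 1_{\{u>a\}}\,da$, and likewise for $v$. It follows that there are sets $A,A'$ for which the means of $X=|\sigma(A)\cap A'|$ under $S^t$ and under $U$ differ by at least
$$ne^{-gt}/16\ge n^{(1+\varepsilon)/2}/16 .$$

Let $q(x)=\Pr(x\in\sigma(A))$. As for the exclusion process [18], we have $\Pr(x,y\in\sigma(A))\le q(x)q(y)$ for $x\ne y$. Indeed, this holds at the start. A gate that involves just one of $x,y$ replaces both sides by the same convex combination. A gate on $\{x,y\}$ fixes the left side and does not decrease the right side.

So $X$ has variance at most $n/4$ under $S^t$, as it does under $U$. Chebyshev's inequality finishes the proof. ∎

If $c=\infty$, then $\kappa=g$ for large $n$, and no more is needed.

**Proposition 2.** *Suppose $c<\infty$. For the left-to-right order and $t\le(1-\varepsilon)\frac{\log n}{2\theta}$, the variation distance tends to $1$.*

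*Proof.* Let $A_x$ be the event that no gate on wire $x$ is skipped. Then $\Pr(A_x)\ge(1-\theta)^{2t+n}\ge n^{-1+\varepsilon-o(1)}$. For $x\ne y$,
$$\Pr(A_x\cap A_y)\le(1-\theta)^{-2\lceil t/n\rceil}\Pr(A_x)\Pr(A_y)=(1+o(1))\Pr(A_x)\Pr(A_y).$$
By Chebyshev's inequality, the number of events $A_x$ that occur tends to infinity in probability. So the deck agrees with a fixed permutation in an unbounded number of places. Under $U$, the expected number of such places is $1$. ∎

#### 2.2.3 Step 3

For the rest of Section 2, $S$ is the left-to-right sweep. Let $W_\lambda$ be the irreducible real orthogonal representation indexed by $\lambda\vdash n$, with dimension $d_\lambda$. Its *degree* is $k=k(\lambda)=n-\lambda_1$. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_p$ for Schatten norms. We use four standard facts [6, 20].

**(F1) Plancherel's formula.** $\chi^2(S^N)=\sum_{\lambda\ne(n)}d_\lambda\,\big\|S^N|_{W_\lambda}\big\|_2^2$.

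**(F2) Jucys-Murphy elements.** For $I\subseteq\{2,\dots,n\}$, the element $\sum_{l\in I}(1\ l)$ commutes with $\mathfrak S_I$. Its eigenvalues on $W_\lambda$ are contents (column minus row) of boxes of $\lambda$. On vectors of $\mathfrak S_I$-type $\mu$, they are contents of boxes that can be added to $\mu$.

Let $\mathcal N_I$ be the central element of the group algebra of $\mathfrak S_I$ that equals $|I|-\mu_1$ on type $\mu$. Then (F2) gives, on $W_\lambda$,
$$\mathcal N_I\ \le\ 2\sum_{l\in I}p_l\ \le\ |I|+k,\qquad\qquad 2\sum_{l=2}^np_l\ \ge\ k. \tag{5}$$

**(F3) Marked cards.** Let $k\le n/2$, and let $M_k$ be the space of functions on $[n]^k$ supported on tuples with distinct entries. By Young's rule, $M_k$ contains $W_{(n-k,\mu)}$ exactly $d_\mu$ times for each $\mu\vdash k$. Let $V_k$ be the sum of all these copies.

No representation of degree $k$ occurs in $M_{k-1}$. So, by Schur's lemma, each $f\in V_k$ sums to zero in every coordinate. Since $d_{(n-k,\mu)}\le\binom nkd_\mu$, every positive semidefinite element $X$ of the group algebra satisfies
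$$\sum_{k(\lambda)=k}d_\lambda\operatorname{tr}_{W_\lambda}X\le\binom nk\operatorname{tr}_{V_k}X. \tag{6}$$

**(F4) Restriction to blocks.** Let $I_1,\dots,I_B$ be disjoint. If the type $(\mu^1,\dots,\mu^B)$ of $\prod_b\mathfrak S_{I_b}$ occurs in $W_\lambda$, then $\sum_b\mu_1^b\le\lambda_1+\dots+\lambda_B$. This is Young's rule again, because $W_\lambda$ then has a nonzero vector fixed by $\prod_b\mathfrak S_{\mu^b_1}$.

Now let $f$ be a unit vector in an orthogonal representation. Follow it through (4) by putting $f_2=f$ and $f_{l+1}=R_lf_l$. Set
$$E_I=\sum_{l\in I}\|p_lf_l\|^2,\qquad E=E_{\{2,\dots,n\}} .$$
Each $p_l$ is an orthogonal projection, so
$$1-\|Sf\|^2=4\theta(1-\theta)E. \tag{7}$$

**Lemma 3.** *Let $I\subseteq\{2,\dots,n\}$ be an interval with first element $i$. Then*
$$\|f_l-f_i\|^2\le4\theta^2|I|E_I\quad(l\in I),\qquad\quad \sum_{l\in I}\|p_lf_i\|^2\le(2+8\theta^2|I|^2)E_I. \tag{8}$$
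*Moreover, on $W_\lambda$,*
$$1-S^*S\ \ge\ \frac{\theta(1-\theta)}{1+4\theta^2n^2}\,k. \tag{9}$$

*Proof.* We have $f_l-f_i=-2\theta\sum_{i\le j<l}p_jf_j$, so Cauchy-Schwarz gives the first bound. The second follows from $\|p_lf_i\|\le\|p_lf_l\|+\|f_l-f_i\|$. Taking $I=\{2,\dots,n\}$ and using (5) gives $k\le(4+16\theta^2n^2)E$. Now apply (7). ∎

In Steps 4 and 5, $B$ is a large constant. We split $\{2,\dots,n\}$ into consecutive intervals $I_1,\dots,I_B$ whose sizes differ by at most one. Put
$$Y=\prod_b\mathfrak S_{I_b},\qquad \mathcal N=\sum_b\mathcal N_{I_b}.$$
We will show that $\chi^2(S^N)\to0$ for $N\ge(1+4\varepsilon)t_*$. This suffices, since $\varepsilon$ is arbitrary.

#### 2.2.4 Step 4

Suppose $n\theta\to\infty$. Put $\Gamma=(1-\theta)/(\theta n^2)$, so that $\kappa\sim\pi^2\Gamma$. Put $\mathcal D=(1-S^*S)/\Gamma$.

**Lemma 4.** *There is an absolute constant $C_0$ such that the following hold for each $B\ge5$ and all large $n$.*

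*(a) In every representation, $\mathcal D\ge B^2\mathcal N/5$.*

*(b) On $V_k$, for every $1\le k\le n/B^3$, we have $\mathcal D\ge(1-C_0/B)\,2\pi^2k$.*

*Proof.* Let $f$ be a unit vector, and put $\mathcal E=\langle f,\mathcal Df\rangle=4\theta^2n^2E$. Let $\ell=n/B$ and $h_b=f_{\min I_b}$. Since $\theta\ell\to\infty$, (8) gives
$$\sum_b\sum_{l\in I_b}\|p_lh_b\|^2\le9\theta^2\ell^2E=\frac{9\,\mathcal E}{4B^2}. \tag{10}$$

(a) Write $h_b=T_bf$, where $T_b$ is the product of the $R_l$ with $l<\min I_b$. Both $T_b$ and $T_b^*$ commute with $\mathcal N_{I_b}$. Hence
$$\langle f,\mathcal N_{I_b}f\rangle-\langle h_b,\mathcal N_{I_b}h_b\rangle=\langle f,\mathcal N_{I_b}(1-T_b^*T_b)f\rangle\le|I_b|\,\Gamma\mathcal E .$$
Sum over $b$, and use (5) and (10). This gives $\langle f,\mathcal Nf\rangle\le\big(\frac9{2B^2}+n\Gamma\big)\mathcal E$. As $n\Gamma\to0$, part (a) follows.

(b) We compare $f\in V_k$ with a vector-valued function of a single position. For $h\in V_k$, let $a_xh$ be the list of the $k$ functions on $[n]^{k-1}$ obtained by setting one coordinate of $h$ equal to $x$. Thus $\|a_xh\|^2$ is the sum of $h^2$ over the tuples containing $x$. In particular,
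$$\|a_xh\|\le\|h\|,\qquad\sum_x\|a_xh\|^2=k\|h\|^2,\qquad\sum_xa_xh=0. \tag{11}$$
For $x\ne1$, separate the tuples containing exactly one of $1,x$ from those containing both. This gives
$$\|a_xh-a_1h\|^2\le2\|p_xh\|^2+2\sum_{y\,\ni\,1,x}h(y)^2. \tag{12}$$
Summed over $x\neq1$, the last term is at most $2k\|a_1h\|^2$.

Put $u_b=a_1h_b$. We first show that $u_b$ approximates $a_xf$ on $I_b$. Let
$$\Delta^2=\sum_b\sum_{x\in I_b}\|a_xf-u_b\|^2 .$$
Write $a_xf-u_b=a_x(f-h_b)+(a_xh_b-a_1h_b)$. By (8), $\|f-h_b\|^2\le\mathcal E/n$. So (10), (11), and (12) give
$$\Delta^2\le\frac{2Bk}{n}\,\mathcal E+\frac{9\,\mathcal E}{B^2}+4k\sum_b\|u_b\|^2 .$$
Also $\sum_b|I_b|\|u_b\|^2\le2k+2\Delta^2$, and $k\le\ell/B^2$. For large $n$, it follows that $B^2\Delta^2\le11\mathcal E+9k+9\Delta^2$. Hence
$$\Delta^2\le22(\mathcal E+k)/B^2. \tag{13}$$

Next we bound the increments of $u_b$. For any vectors $v_l$, Cauchy-Schwarz gives
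$$\Big\|\sum_l p_lv_l\Big\|^2\le\Big\|\sum_l p_l\Big\|\,\sum_l\|p_lv_l\|^2 .$$
With the upper bound in (5), this yields
$$\|u_{b+1}-u_b\|^2\le\|h_{b+1}-h_b\|^2=4\theta^2\Big\|\sum_{l\in I_b}p_lf_l\Big\|^2\le2\theta^2(\ell+1+k)E_{I_b}.$$
Let $\bar u$ be the average of the $u_b$. The Laplacian of a path with $B$ vertices has spectral gap $4\sin^2\frac\pi{2B}$. So for large $n$,
$$(\ell+2)\sum_b\|u_b-\bar u\|^2\le\frac{(1+2B^{-2})\,\mathcal E}{8B^2\sin^2\frac{\pi}{2B}}=\big(1+O(B^{-2})\big)\frac{\mathcal E}{2\pi^2}. \tag{14}$$

Finally, (11) gives $k\le\sum_x\|a_xf-\bar u\|^2$. Note that $a_1f=u_1$, so position $1$ may be counted with $I_1$. By the triangle inequality, (13), and (14),
$$\sqrt k\le\frac{\sqrt{22(\mathcal E+k)}}B+\big(1+O(B^{-2})\big)\sqrt{\frac{\mathcal E}{2\pi^2}} .$$
Rearranging proves (b). ∎

**Proposition 3.** *If $n\theta\to\infty$ and $N\ge(1+4\varepsilon)t_*$, then $\chi^2(S^N)\to0$.*

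*Proof.* Choose $B$ with $(1+2\varepsilon)(1-C_0/B)\ge1+\varepsilon$ and $\varepsilon B^2\ge20\pi^2$. For large $n$,
$$N(1-S^*S)\ge\frac{\log n}{2\pi^2}\big[(1+2\varepsilon)\mathcal D+\varepsilon\mathcal D\big].$$
Apply Lemma 4(a) to the second term. To the first term apply Lemma 4(b) if $k\le n/B^3$. Otherwise use $\mathcal D\ge k/5$, which follows from (9). On $W_\lambda$ we obtain
$$N(1-S^*S)\ge(\nu_k+2\mathcal N)\log n,\qquad \nu_k=\begin{cases}(1+\varepsilon)k,&k\le n/B^3,\\ k/100,&k>n/B^3.\end{cases}$$
By Hölder's inequality for Schatten norms and the monotonicity of eigenvalues,
$$\big\|S^N|_{W_\lambda}\big\|_2^2\le\operatorname{tr}_{W_\lambda}(S^*S)^N\le\operatorname{tr}_{W_\lambda}e^{-N(1-S^*S)}\le n^{-\nu_k}\operatorname{tr}_{W_\lambda}n^{-2\mathcal N}.$$

In the regular representation of $Y$, the trace of $n^{-2\mathcal N}$ is at most
$$\Big(\sum_{j\ge0}\binom nj^2j!\,n^{-2j}\Big)^B\le e^B .$$
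Every transitive permutation representation of $Y$ embeds in the regular one. The group $Y$ has at most $(B+1)^k$ orbits on $k$-tuples with distinct entries, and at most $(B+1)^n$ orbits on $\mathfrak S_n$. Use (6) for the small degrees, and the regular representation of $\mathfrak S_n$ for the others. Then (F1) gives
$$\chi^2(S^N)\le e^B\sum_{k\ge1}\binom nk(B+1)^kn^{-(1+\varepsilon)k}+e^B(B+1)^n\,n^{-n/(100B^3)} .$$
Both terms tend to $0$. ∎

#### 2.2.5 Step 5

Now suppose $n\theta\to c<\infty$, and put $C=c+1$. A card now travels a distance of order at least $n$ between flips, so we study many sweeps together. The next lemma says that marked cards are nearly independent over such a stretch.

**Lemma 5.** *For all $K,\eta>0$ there is $\delta\in(0,\frac12)$ with the following property. Let the law of $\sigma\in\mathfrak S_n$ be a product of factors (3). Suppose that*

1. *the factors form at most $K/\theta$ successive layers of disjoint pairs, and*
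2. *each pair occurs at most $K/(n\theta)$ times.*

*Let $\Sigma$ be the permutation matrix of $\sigma$. Let $Q_s$ be the submatrix of $\mathbb E\big[(\Sigma-\mathbb E\Sigma)^{\otimes s}\big]$ whose rows and columns are tuples with distinct entries. Then $\|Q_s\|\le\eta^s$ for $1\le s\le\delta n$.*

*Proof.* The hypotheses also hold for $\sigma^{-1}$. By the Schur test, it is enough to bound the $\ell^1$ norm of each column by $\eta^s$. Fix distinct starting points $x_1,\dots,x_s$. We refer to the factors as gates.

*A coupling.* Give each gate $e$ independent coins $\omega_0(e),\dots,\omega_s(e)$, each equal to $1$ with probability $\theta$. A particle *follows* a family of coins if it crosses a gate at its position exactly when that gate's coin is $1$. For $1\le a\le s$, let $\xi_a$ start at $x_a$ and follow $\omega_a$.

For $R\subseteq[s]$, let $\omega^R(e)=\omega_b(e)$, where $b$ is the least index in $R$ with $\xi_b\in e$ just before $e$ acts. If there is no such index, let $\omega^R(e)=\omega_0(e)$. The choice of coin depends only on earlier gates, so the coins $\omega^R(e)$ are independent with parameter $\theta$. They are also independent of $(\xi_a)_{a\notin R}$.

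Let $X_a^R$ start at $x_a$ and follow $\omega^R$ if $a\in R$, and let $X^R_a=\xi_a$ otherwise. Expanding the tensor power shows that its column $(x_1,\dots,x_s)$ is
$$\mathbb E\sum_{R\subseteq[s]}(-1)^{s-|R|}\,\mathbf 1_{X^R}, \tag{15}$$
where $\mathbf 1_{X^R}$ is the point mass at the final positions.

*Cancellation.* Grow a set $\mathcal C$, starting from $\{x_1,\dots,x_s\}$. At each gate $e$ that meets $\mathcal C$, examine $\omega_0(e)$ and every $\omega_b(e)$ with $\xi_b\in e$. If one of these is $1$, call $e$ *open* and add both its ends to $\mathcal C$. All particles, for every $R$, stay in $\mathcal C$ and move only across open gates.

Suppose that, in the final graph of open gates, the component of $x_a$ contains no other starting point. Let $a\notin R$. The coins $\omega^R$ and $\omega^{R\cup\{a\}}$ differ only at open gates containing $\xi_a$, and no other particle visits those gates. Also, $\omega^{R\cup\{a\}}=\omega_a$ at every gate containing $\xi_a$. Hence $X^{R\cup\{a\}}=X^R$, and the sum in (15) vanishes.

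So the sum can be nonzero only if the number of components falls from $s$ to at most $s/2$. Call an examined coin *internal* if both ends of its gate were already in $\mathcal C$. Each merger of two components needs an internal coin equal to $1$. The $\ell^1$ norm of (15) is therefore at most
$$2^s\Pr(\text{at least } s/2 \text{ internal coins equal } 1). \tag{16}$$

*The probability.* Let $Z$ be $s$ plus the number of examined coins that equal $1$. Then $Z$ bounds $|\mathcal C|$. It also bounds the sum over $b$ of the number of sites visited by $\xi_b$.

A layer examines at most $|\mathcal C|+s\le2Z$ coins. If $Z_j$ is the value after $j$ layers, then for $0\le u\le1$,
$$\mathbb E\,e^{uZ_{j+1}}\le\mathbb E\,e^{(u+2\theta(e^u-1))Z_j}\le\mathbb E\,e^{u(1+4\theta)Z_j}.$$
Iterating from $u=e^{-4K}$ gives $\mathbb Ee^{uZ}\le e^s$ for the final value $Z$. So $\Pr(Z>As)\le e^{(1-uA)s}$. Choose $A$ to make this at most $(\eta/4)^s$.

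If $Z\le As$, then at most $2(As)^2K/(n\theta)$ internal coins are examined. Successive internal coins are independent with parameter $\theta$. A binomial variable with mean $\mu$ is at least $a$ with probability at most $(e\mu/a)^a$. So the probability in (16) is at most
$$(\eta/4)^s+(4eKA^2s/n)^{s/2}.$$
For small $\delta$ this is at most $2(\eta/4)^s$, and then (16) is at most $\eta^s$. ∎

**Proposition 4.** *Suppose $c<\infty$ and $N\ge(1+4\varepsilon)t_*$. There is $\delta>0$ such that the terms of (F1) with $k\le\delta n$ sum to $o(1)$.*

*Proof.* Let $L\ge2C/\varepsilon$ be a constant, to be fixed below. Put
$$N_0=\lceil L/\kappa\rceil,\qquad N_1=N_0+2n,\qquad m=\Big\lceil\frac{(1+\varepsilon)\log n}{2L}\Big\rceil,\qquad p=2m .$$
For large $n$ we have $N_1\le(1+\varepsilon)N_0$, and so $mN_1\le N$. Also $n^{1/p}\le e^{L/(1+\varepsilon)}$.

By (2), $\theta/\kappa$ is bounded in terms of $c$. So $\theta N_1$ is bounded. By Step 1, $S^{N_1}$ satisfies the hypotheses of Lemma 5 for some constant $K$, up to a fixed permutation that does not affect the conclusion. Take $\eta=e^{-2L}$, and let $\delta$ be given by that lemma.

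Let $\Sigma$ be the permutation matrix of $N_1$ sweeps. Let $P_0$ be the restriction of $\mathbb E\Sigma$ to zero-sum vectors. By Lemmas 1 and 2(b),
$$\|P_0\|_p\le(1+6\theta N_0)\big((2C)^{1/p}e^{-L}+n^{1/p}e^{-2L}\big).$$
Therefore
$$r:=\|P_0\|_p+\eta\, n^{1/p}\le C_1Le^{-L},$$
where $C_1$ depends only on $c$. Fix $L$ so large that $C_1Le^{-L\varepsilon/(1+\varepsilon)}\le\frac12$. Then $nr^p\le2^{-p}\to0$.

On functions on $[n]^k$, the element $S^{N_1}$ acts as
$$\mathbb E\,\Sigma^{\otimes k}=\sum_{I\subseteq[k]}\mathbb E\big[(\Sigma-\mathbb E\Sigma)^{\otimes I}\big]\otimes(\mathbb E\Sigma)^{\otimes I^c}.$$
Compress this identity to $V_k$. Elements of $V_k$ are supported on distinct tuples and sum to zero in each coordinate. So the two factors may be replaced by $Q_{|I|}$ and $P_0^{\otimes I^c}$.

Schatten norms multiply under tensor products and do not increase under compression. Lemma 5 gives $\|Q_s\|_p\le(\eta n^{1/p})^s$. By the binomial theorem, $\big\|S^{N_1}|_{V_k}\big\|_p\le r^k$ for $k\le\delta n$.

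Hölder's inequality now gives $\big\|S^N|_{V_k}\big\|_2^2\le r^{pk}$. By (6), the terms in question sum to at most
$$\sum_{k\ge1}\binom nkr^{pk}\le e^{nr^p}-1\to0 .\qquad∎$$

**Proposition 5.** *Suppose $c<\infty$ and $N\ge(1+\varepsilon)\frac{\log n}{2\theta}$. For each $\delta>0$, the terms of (F1) with $k>\delta n$ sum to $o(1)$.*

*Proof.* Each term is at most $d_\lambda^2\|S|_{W_\lambda}\|^{2N}$, and there are at most $2^n$ terms. Let $q$ be the number of boxes of $\lambda$ below row $B$. Choosing first the entries of the top $B$ rows of a standard tableau gives
$$d_\lambda^2\le(B+1)^{2n}q!\le(B+1)^{2n}n^q .$$

By (9), $\|S|_{W_\lambda}\|^2\le1-c_1\theta k$ for large $n$, where $c_1=1/(2+8C^2)$. Put $\beta=c_1\delta/4$, which does not depend on $B$. Then $\|S|_{W_\lambda}\|^{2N}\le n^{-2\beta n}$. So the terms with $q\le\beta n$ sum to at most $e^{O(n)}n^{-\beta n}$.

For $q>\beta n$ we need a sharper rate. Take $B\ge4C$. The operators $A_b=1-2\theta\sum_{l\in I_b}p_l$ commute with $Y$, and (5) gives $0\le A_b\le1-\theta\mathcal N_{I_b}$. On each isotypic component of $Y$, the operator $\mathcal N$ is a scalar. By (F4), this scalar is at least $q-1$. Thus $\|A_B\cdots A_1\|\le e^{-\theta(q-1)}$ on $W_\lambda$.

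By telescoping, the product of the $R_l$ over $I_b$ differs from $A_b$ by at most $2\theta^2|I_b|^2$ in norm. Therefore
$$\|S|_{W_\lambda}\|\le e^{-\theta(q-1)}+\frac{4\theta^2n^2}B\le\exp\Big(-\theta(q-1)+\frac{4Ce^C\theta n}B\Big).$$
Choose $B$ so that also $4Ce^C/B\le\varepsilon\beta/4$. For large $n$, the right side is then at most $e^{-(1-\varepsilon/3)\theta q}$. Hence $\|S|_{W_\lambda}\|^{2N}\le n^{-(1+\varepsilon/3)q}$. The terms with $q>\beta n$ sum to at most $e^{O(n)}n^{-\varepsilon\beta n/3}$. ∎

Propositions 3, 4, and 5 give part 2 of Theorem 2, and its proof is complete. ∎

## 3 The Shuffle Under Order Constraints

### 3.1 Introducing the Constrained Shuffle

Fix a partial order on the $n$ cards that is not a total order. Let $\Omega$ be the set of its *linear extensions*, that is, the decks that respect it. Let $\tau_i$ swap the cards in positions $i$ and $i+1$ if they are incomparable, and do nothing otherwise. On $\ell^2(\Omega,U)$, define the orthogonal projections $e_i=(1-\tau_i)/2$, and let $H=\sum_ie_i$.

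The reversible chain of Karzanov and Khachiyan [15] has transition matrix $1-H/(n-1)$ and is irreducible. Let $\gamma$ be the smallest nonzero eigenvalue of $H$. The relaxation time of that chain is $(n-1)/\gamma$ steps, which is the cost of $1/\gamma$ sweeps.

That chain mixes in $O(n^3\log n)$ steps [2, 23]. Wang [22] recently obtained $O(n^2\log n)$ operations from any start, using random-to-random moves. Our question is different: does momentum give a square root for each individual partial order?

Let $S$ be the odd-even sweep with gates $\theta+(1-\theta)\tau_i$. Comparable cards now bounce off each other, just as a rejected move reverses the sampler of Section 1. Let $t_{\rm rel}(\theta)$ be the least $t$ such that $\|S^tf\|\le\frac12\|f\|$ for all $f$ of mean zero.

### 3.2 Proving the Square-Root Bound

**Theorem 3.** *For every such partial order, $1-\cos(\pi/n)\le\gamma\le1$. For $0<\theta\le1/2$,*
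$$\frac1{8\sqrt\gamma}\ \le\ t_{\rm rel}(\theta)\ \le\ \Big\lceil16\Big(\frac1\theta+\frac\theta\gamma\Big)\Big\rceil .$$
*In particular, $t_{\rm rel}(\sqrt\gamma/2)\le\lceil40/\sqrt\gamma\,\rceil$, and $t_{\rm rel}(1/n)=O(n)$ uniformly over partial orders.*

The lower bound on $\gamma$ is known [23]. It also follows from the next lemma, which uses angles between subspaces as in [16]. The lemma plays the role that convexity has for Langevin dynamics [3]. The cross term $\Phi_t$ below is a discrete form of the corrector in [10].

Let $H_+$ and $H_-$ be the sums of the $e_i$ over odd and even $i$. Each is a sum of commuting projections, so its eigenvalues are nonnegative integers.

**Lemma 6.** $H^2\ge\big(1-\cos\frac\pi n\big)H+H_+(H_+-1)+H_-(H_--1)$.

*Proof.* An orbit of $\tau_i$ and $\tau_{i+1}$ is the set of linear extensions of three cards. It has $1$, $2$, $3$, or $6$ elements. In the first two cases, one of $e_i,e_{i+1}$ vanishes on the orbit. In the last two, $\tau_i$ and $\tau_{i+1}$ act as the usual generators of $\mathfrak S_3$.

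In the trivial and sign representations, $\langle e_if,e_{i+1}f\rangle\ge0$. In the two-dimensional representation, the ranges of $e_i$ and $e_{i+1}$ are lines at $60^\circ$. Put $y_i=\|e_if\|$. Summing over components and using Cauchy-Schwarz gives $\langle e_if,e_{i+1}f\rangle\ge-\frac12y_iy_{i+1}$. Hence
$$\|Hf\|^2\ge\sum_iy_i^2-\sum_iy_iy_{i+1}+\sum_{|i-j|\ge2}\|e_ie_jf\|^2 .$$
The first two sums contribute at least $(1-\cos\frac\pi n)\sum_iy_i^2$, and $\sum_iy_i^2=\langle f,Hf\rangle$. In the last sum, keep only the ordered pairs of equal parity. ∎

*Proof of Theorem 3.* Lemma 6 gives $\gamma\ge1-\cos\frac\pi n$. Take incomparable cards $a,b$, and let $f$ be the indicator that $a$ precedes $b$. If $f$ has mean $\bar f$, then
$$\langle f,Hf\rangle=\tfrac14U(a,b\text{ are adjacent})\le\tfrac12\min\{\bar f,1-\bar f\}\le\operatorname{Var}f .$$
So $\gamma\le1$.

The two halves of a sweep are the contractions $K_\pm=(2\theta-1)^{H_\pm}$, with $0^0=1$. A unit eigenvector $f$ of $H$ with eigenvalue $\gamma$ satisfies $\|K_\pm f-f\|\le2\langle f,H_\pm f\rangle^{1/2}\le2\sqrt\gamma$. So $\|S^tf-f\|\le4t\sqrt\gamma$, which gives the lower bound.

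For the upper bound, let $H_t$ and $K_t$ alternate between the two halves. Let $f_0$ have mean zero and norm one. Put
$$f_t=K_tf_{t-1},\qquad b_t=1_{\{H_t\ge1\}}f_{t-1},\qquad j_t=1_{\{H_t=1\}}f_{t-1},\qquad \widetilde H_t=H_t1_{\{H_t\ge2\}} .$$
We have $\|f_{t-1}\|^2-\|f_t\|^2\ge4\theta(1-\theta)\|b_t\|^2$. Therefore
$$\sum_{t\ge1}\|b_t\|^2\le\frac1{2\theta}. \tag{17}$$

Since $H=H_{t+1}+H_t$,
$$Hf_t=j_{t+1}-(1-2\theta)j_t+\widetilde H_{t+1}b_{t+1}+\widetilde H_tK_tb_t .$$
Let $w_t=H^{-1}f_t$, with the inverse taken on functions of mean zero, and let $\Phi_t=\langle w_{t-1},j_t\rangle$. Pairing the last identity with $w_t$ gives
$$\begin{aligned}\|f_t\|^2={}&\Phi_{t+1}-\Phi_t-\langle w_t-w_{t-1},j_t\rangle+2\theta\langle w_t,j_t\rangle\\&+\langle\widetilde H_{t+1}w_t,b_{t+1}\rangle+\langle\widetilde H_tw_t,K_tb_t\rangle .\end{aligned}\tag{18}$$

Because $1_{\{H_t\ge1\}}\le H$, every $u$ in the range of $H_t$ satisfies $\|H^{-1/2}u\|\le\|u\|$. This applies to $j_t$ and to $f_t-f_{t-1}=(K_t-1)b_t$. It follows that, for all $s$,
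$$|\langle w_t-w_{t-1},j_t\rangle|\le2\|b_t\|^2,\qquad|\langle w_s,j_t\rangle|\le\gamma^{-1/2}\|f_s\|\,\|b_t\| .$$
Also $\widetilde H_t^2\le2H_t(H_t-1)$. So Lemma 6 gives
$$\|\widetilde H_{t+1}w_t\|^2+\|\widetilde H_tw_t\|^2\le2\|Hw_t\|^2=2\|f_t\|^2 .$$
Insert these bounds in (18), and use $xy\le x^2/4+y^2$ twice. We get
$$\tfrac12\|f_t\|^2\le\Phi_{t+1}-\Phi_t+\Big(4+\frac{4\theta^2}\gamma\Big)\|b_t\|^2+2\|b_{t+1}\|^2 .$$

Now sum over $1\le t\le2N$. The norms $\|f_t\|$ do not increase, and $|\Phi_t|\le\gamma^{-1/2}$. By (17),
$$N\|S^Nf_0\|^2\le\frac2{\sqrt\gamma}+\frac3\theta+\frac{2\theta}\gamma\le4\Big(\frac1\theta+\frac\theta\gamma\Big).$$
So $\|S^Nf_0\|\le\frac12$ once $N\ge16(1/\theta+\theta/\gamma)$. ∎

## 4 Conclusion and Questions for Further Study

The factor of order $n$ that the Diaconis-Holmes-Neal sampler gains for one particle is also gained for a whole deck. The deck is mixed as soon as two things have happened: almost every card has flipped, and the slowest mode of a single card has decayed to size $n^{-1/2}$. The optimal flip probability makes these two times equal. Under any partial order, the square-root gain persists in relaxation time.

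Three questions remain. First, Theorem 3 concerns relaxation time. From the worst start, with $\theta=1/n$, it gives only $O(n\log|\Omega|)$ sweeps in variation distance. We have not proved that $O(n\log n)$ sweeps suffice for every partial order.

Second, Theorem 2 does not give the width or the shape of the cutoff. The two obstructions in Step 2 suggest a Poisson profile for $c<2\pi/\sqrt3$ and a Gaussian profile for $c>2\pi/\sqrt3$.

Third, all target distributions here are uniform on their support. It would be interesting to know which weights on decks play the role that log-concave and unimodal weights play on the path.
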